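# A Short Proof of the Communication Lower Bound for Edit and Ulam Distances via an Explicit Poincaré-Type Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni, Jayram and Pătraşcu (SODA'10) showed that, for $\alpha=O(\log d/\log\log d)$, approximating the edit distance between two strings of length $d$ within a factor $\alpha$ takes $\Omega\big(\frac{\log d}{\alpha\log\log d}\big)$ bits of randomized communication. This holds both for binary strings and for permutations (the Ulam distance). Their proof builds on a lower bound and an alphabet reduction of Andoni and Krauthgamer.

We give a short, self-contained proof that uses neither. Its core is an explicit Poincaré-type inequality that compares swapping adjacent blocks of a string with rotating them. The inequality follows from Parseval's identity and holds over every finite alphabet, so one argument covers both metrics.

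## 1 Introduction

Alice and Bob each hold a string of length $d$, and they must tell edit distance at most $R$ from edit distance greater than $\alpha R$. This is the *distance threshold estimation problem* (DTEP). We consider it for binary strings and for permutations of $[d]$, where edit distance is called the Ulam distance.

**Communication complexity.** Andoni and Krauthgamer [AK10] proved that protocols with constant communication need $\alpha=\Omega(\log d/\log\log d)$. Andoni, Jayram and Pătraşcu [AJP10, Theorem 4.1] strengthened this to a trade-off: for $\alpha=O(\log d/\log\log d)$ and a suitable $R$, the players must exchange $\Omega\big(\frac{\log d}{\alpha\log\log d}\big)$ bits. Their proof has four parts:

1. The main theorem of [AK10] rules out constant-size protocols for the Ulam distance.
2. Yao's principle and sketches for $\ell_2$ turn this into a Poincaré-type inequality.
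3. The direct sum theorem and the Hellinger-distance lemmas of [BJKS04] turn the inequality back into a communication bound, now for a concatenation of instances.
4. A second theorem of [AK10] transfers the bound to binary strings.

We prove the same trade-off (Theorem 4.2), for public-coin protocols with any number of rounds and with a threshold that depends only on $d$. A half-page computation replaces parts 1 and 2, and a union bound replaces part 4. We keep the idea of part 3, but shorten it and prove it in full. Only textbook facts are assumed.

**Metric embeddings.** Fourier analysis of noise and shifts was used to prove non-embeddability of edit distance into $\ell_1$ by Khot and Naor [KN06] and by Krauthgamer and Rabani [KR09]. Recent work [Ope26] raises the distortion bound to $\exp(\Omega(\sqrt{\log d\log\log d}))$, matching [OR07] up to the constant in the exponent. Like our proof, it controls characters of small support by a cheap shift and the others by local changes. Its recursive construction repeats symbols and does not apply to permutations, which embed with distortion $O(\log d)$ [CK06].

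The closest predecessor of our construction is [AK10]. From it we take random strings over a large alphabet as a model for permutations, and the Fourier analysis of noise together with block rotations at geometrically spaced scales.

**Technical contribution.** Cut a string into equal blocks, and collect these into groups of $m$ consecutive blocks. Rearrange every group in one of two ways, chosen by a fair coin. We use two such moves, shown here for the group $0\,1\,2\,3\,4\,5$.

| Move | Heads | Tails |
|---|---|---|
| rotation | $5\,0\,1\,2\,3\,4$ | $1\,2\,3\,4\,5\,0$ |
| swap | $1\,0\,3\,2\,5\,4$ | $5\,2\,1\,4\,3\,0$ |

A rotation costs edits on an $O(1/m)$ fraction of the string, while a swap typically costs a constant fraction. Yet a single block behaves identically under both: it goes one step left or right, cyclically, with equal probability.

A Fourier character can therefore tell the moves apart only if its support meets two blocks of one group. For a support of size $w$, this happens for at most $w$ of the block lengths $1,m,\dots,m^{m-1}$. At a random length it has probability at most $w/m$, and noise of rate $1/m$ pays for exactly that much. The strings need length about $m^m$, which explains the value $m\approx\log d/\log\log d$. This pairing of moves is the new ingredient. Because the two distributions coincide on all other characters, we never have to estimate how rotations act on the spectrum.

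**Organization.** Section 2 fixes notation. Section 3 turns a protocol into a Euclidean map. Section 4 proves the Poincaré-type inequality and derives the lower bound.

## 2 Preliminaries

The edit distance $\mathrm{ed}(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$. It is a metric, it is subadditive under concatenation, and a common prefix or suffix does not change it. Two strings of length $n$ at distance at most $r$ have a common subsequence of length $n-r$.

Protocols are two-way, use public coins, and err with probability at most $1/3$ on each input satisfying the promise. The answer is a function of the coins and the transcript. For fixed coins, the inputs that produce a given transcript form a *rectangle*, that is, a product set. All our input sets are finite, so we may assume that the coins take finitely many values.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. For a map $\psi$ from a finite set $\mathcal X$ to a Euclidean space, and a distribution $\eta$ on $\mathcal X^2$, let
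$$Q_\psi(\eta)=\mathbb E_{(x,y)\sim\eta}\|\psi(x)-\psi(y)\|^2 .$$

### 2.1 Information and Hellinger Distance

Information is measured in nats. If $W_1,\dots,W_k$ are independent given $F$, subadditivity of entropy gives
$$\sum_{j} \mathrm I(W_j:\Pi\mid F)\le \mathrm I(W_1,\dots,W_k:\Pi\mid F)\le \mathrm H(\Pi\mid F).\tag{2.1}$$
Suppose that $T$ has law $p_w$ given $W=w$, and law $\bar p$ overall. Since $\ln z\ge 2(1-z^{-1/2})$,
$$\mathrm I(W:T)=\mathbb E_w\sum_t p_w(t)\ln\frac{p_w(t)}{\bar p(t)}\ \ge\ \mathbb E_w\big\|\sqrt{p_w}-\sqrt{\bar p}\big\|^2.\tag{2.2}$$

### 2.2 Fourier Expansion

A vector-valued map on $\mathbb Z_q^n$ has an expansion $\psi=\sum_{u\in\mathbb Z_q^n}\hat\psi(u)\chi_u$ in the orthonormal characters $\chi_u(x)=e^{2\pi \mathrm i\,u\cdot x/q}$. Let $|u|$ be the size of the support of $u$.

A permutation $\sigma$ of the positions acts on strings by $(\sigma x)_{\sigma(i)}=x_i$. As $\chi_{\sigma u}(\sigma x)=\chi_u(x)$, Parseval's identity gives, for uniform $x$,
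$$\mathbb E_x\|\psi(x)-\psi(\sigma x)\|^2=\sum_u\|\hat\psi(u)-\hat\psi(\sigma u)\|^2.\tag{2.3}$$

## 3 Euclidean Maps via Information Complexity

Let $\mathcal X$ be a finite set with two disjoint symmetric relations, *close* and *far*, such that every pair $(x,x)$ is close. A protocol on $\mathcal X^k\times\mathcal X^k$ *detects a far coordinate* if, with probability at least $2/3$,

- it answers 0 when all $k$ pairs $(x_j,y_j)$ are close, and
- it answers 1 when one pair is far and the others are close.

The next theorem is a version of the argument in [AJP10, Section 3], which builds on [CSWY01, BJKS04]. The map $\psi$ comes from [AJP10], and (3.1) is the cut-and-paste identity of [BJKS04]. We simplify the argument in two places. The players choose their inputs by independent bits, and splitting a sum according to the protocol's answer replaces the Pythagorean lemma.

**Theorem 3.1.** *Suppose that a $c$-bit protocol on $\mathcal X^k\times\mathcal X^k$ detects a far coordinate. For every distribution $\eta$ on close pairs, there is a map $\psi$ from $\mathcal X$ to Euclidean unit vectors such that*
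$$Q_\psi(\eta)\le \frac{8c}{k}\qquad\text{and}\qquad\|\psi(x)-\psi(y)\|^2\ge\frac23\ \text{ for all far }(x,y).$$

*Proof.* Draw pairs $Z_j=(Z_j^0,Z_j^1)\sim\eta$ and uniform bits $A_j,B_j$ for $j\in[k]$, all independently. Give Alice $(Z_j^{A_j})_j$ and Bob $(Z_j^{B_j})_j$. Every coordinate is then close. Let $\Gamma$ be the public coins and $\Pi$ the transcript. By (2.1), some $i$ satisfies
$$\mathrm I(A_i,B_i:\Pi\mid \Gamma,Z_1,\dots,Z_k)\le c/k.$$
Put $T=(\Gamma,(Z_j)_{j\ne i},\Pi)$. Its first two components are independent of $(A_i,B_i,Z_i)$, so $\mathrm I(A_i,B_i:T\mid Z_i)\le c/k$.

For any $x,y\in\mathcal X$, let $p_{xy}$ be the law of $T$ when the players' $i$-th inputs are replaced by $x$ and $y$. Define $\psi(x)=\sqrt{p_{xx}}$.

Given $Z_i=(x,y)$, the bits $A_i,B_i$ select uniformly among the laws $p_{xx},p_{xy},p_{yx},p_{yy}$. Let $\bar p$ be their average. Keeping two of the four terms in (2.2), we get
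$$\frac ck\ \ge\ \frac14\,\mathbb E_{(x,y)\sim\eta}\Big[\|\psi(x)-\sqrt{\bar p}\|^2+\|\psi(y)-\sqrt{\bar p}\|^2\Big]\ \ge\ \frac18\,Q_\psi(\eta).$$

Now let $(x,y)$ be far. Once $\Gamma$ and $(Z_j)_{j\neq i}$ are fixed, the players' inputs outside coordinate $i$ are independent of each other. By the rectangle property, $p_{xy}(t)$ is thus a function of $(x,t)$ times a function of $(y,t)$. Hence
$$p_{xx}(t)\,p_{yy}(t)=p_{xy}(t)\,p_{yx}(t).\tag{3.1}$$
Each $t$ determines an answer, and so
$$\langle\psi(x),\psi(y)\rangle=\sum_{t\text{ answers }1}\sqrt{p_{xx}(t)p_{yy}(t)}+\sum_{t\text{ answers }0}\sqrt{p_{xy}(t)p_{yx}(t)}.$$
In each sum, the answer is wrong under both laws that appear. By Cauchy–Schwarz, each sum is at most $1/3$. Therefore $\|\psi(x)-\psi(y)\|^2\ge 2-\frac43=\frac23$. ∎

Although we will not need it, the max-product theorem of [AJP10] for finite metrics follows by the random-hyperplane sketch [Cha02].

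**Corollary 3.1. (Max-product)** *Let $\mathcal X$ be a finite metric space, and fix $R>0$ and $\alpha\ge1$. Suppose that DTEP on $\mathcal X$ has no public-coin protocol in which the players simultaneously send four bits each. Then DTEP on $\mathcal X^k$ with the maximum metric needs more than $k/288$ bits.*

*Proof.* Suppose that $c\le k/288$ bits suffice. Let close and far mean distance $\le R$ and $>\alpha R$. Fix a distribution on pairs that are close or far. Apply Theorem 3.1 with $\eta$ equal to this distribution conditioned on being close (any $\eta$ will do if that event has probability zero).

The players send the sides of four public random hyperplanes through the origin on which $\psi(x)$ and $\psi(y)$ lie. The answer is 0 if the messages agree. One hyperplane separates unit vectors at angle $\theta$ with probability $\theta/\pi\le\frac12\|\psi(x)-\psi(y)\|$, so the error under $\eta$ is at most $2\sqrt{8c/k}\le 1/3$. For far pairs $\theta\ge\arccos(2/3)>\pi/4$, so the error is at most $(3/4)^4<1/3$. The minimax theorem now gives a protocol contradicting the hypothesis. ∎

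## 4 A Poincaré-type Inequality via Swaps and Rotations

Let $m\ge 2$ be even, let $n$ be a positive multiple of $m^m$, and let $q\ge2$. At each *level* $\ell\in\{0,\dots,m-1\}$, cut the $n$ positions into consecutive *groups* of length $m^{\ell+1}$. Cut each group into $m$ consecutive *blocks* of length $m^\ell$, indexed by $\mathbb Z_m$. Give each group an independent uniform sign $s\in\{\pm1\}$, and define two random permutations of the positions:

- The level-$\ell$ *rotation* moves block $j$ of each group to place $j+s$.
- The level-$\ell$ *swap* moves block $j$ of each group to place $j+(-1)^js$.

Both preserve the order inside each block. Since $m$ is even, a swap is well defined and is an involution without fixed points.

We use three distributions on pairs $(x,y)$. In each of them, $x$ is uniform in $\mathbb Z_q^n$.

- $\eta_{\rm rot}$: let $y=\sigma x$, where $\sigma$ is a rotation at a uniformly random level.
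- $\eta_{\rm swap}$: let $y=\sigma x$, where $\sigma$ is a swap at a uniformly random level.
- $\eta_{\rm noise}$: choose one uniform position in each level-0 group, independently, and obtain $y$ by resampling the letters of $x$ at the chosen positions.

**Theorem 4.1.** *Every map $\psi$ from $\mathbb Z_q^n$ to a Euclidean space satisfies*
$$Q_\psi(\eta_{\rm swap})\le Q_\psi(\eta_{\rm rot})+4\,Q_\psi(\eta_{\rm noise}).$$

*Proof.* Let $S_\ell$ be the set of $u$ whose support meets at least two blocks of some level-$\ell$ group. We compare the expectations of (2.3) under a swap and under a rotation at level $\ell$.

If $u\notin S_\ell$, each group contains at most one nonzero block of $u$. Both moves shift this block by a uniform sign, independently across groups. Thus $\sigma u$ has the same law under both, and the term of $u$ has the same expectation.

A swap maps $S_\ell$ onto itself. By $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, its terms with $u\in S_\ell$ add up to at most $4\sum_{u\in S_\ell}\|\hat\psi(u)\|^2$. Averaging over $\ell$ gives
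$$Q_\psi(\eta_{\rm swap})\le Q_\psi(\eta_{\rm rot})+4\sum_u\Pr_\ell[u\in S_\ell]\,\|\hat\psi(u)\|^2.\tag{4.1}$$

Fix $u$, and let $N_\ell$ count the aligned intervals of length $m^\ell$ that meet its support. Then $|u|=N_0\ge N_1\ge\dots\ge N_m\ge0$, and $u\in S_\ell$ exactly when $N_{\ell+1}<N_\ell$. Hence
$$\Pr_\ell[u\in S_\ell]\le\min\{1,|u|/m\}.\tag{4.2}$$

Under $\eta_{\rm noise}$ we have $\mathbb E[\chi_u(y)\mid x]=\lambda_u\chi_u(x)$, where $\lambda_u$ is the probability that the chosen positions all miss the support of $u$. If the support has $w_G$ positions in the level-0 group $G$, then $\lambda_u=\prod_G(1-w_G/m)\le e^{-|u|/m}$. Since $2(1-e^{-z})\ge\min\{1,z\}$ for $z\geq 0$,
$$Q_\psi(\eta_{\rm noise})=\sum_u2(1-\lambda_u)\|\hat\psi(u)\|^2\ge\sum_u\min\{1,|u|/m\}\,\|\hat\psi(u)\|^2.$$
Together with (4.1) and (4.2), this proves the theorem. ∎

### 4.1 Application to Edit and Ulam Distances

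Assume also that $100$ divides $n$. We encode each $x\in\mathbb Z_q^n$ as a string $\phi(x)$ of the required kind.

- *Binary case:* take $q=2$ and $\phi(x)=x$.
- *Ulam case:* take $q=n^2$. Append $0,1,\dots,q-1$ to $x$ and keep only the first occurrence of each symbol. The result $\phi(x)$ is a permutation of $\mathbb Z_q$.

Write $D(x,y)=\mathrm{ed}(\phi(x),\phi(y))$.

**Claim 4.1.** *In both cases:*

*(a) Under $\eta_{\rm rot}$ and $\eta_{\rm noise}$, we always have $D(x,y)\le4n/m$.*

*(b) Under $\eta_{\rm swap}$, we have $D(x,y)>n/100$ with probability at least $1/2$.*

*Proof.* (a) A rotation carries one block of each group to the other end of that group, and noise changes at most $n/m$ letters. Either way, $y$ arises from $x$ by at most $2n/m$ insertions and deletions. This settles the binary case.

In the Ulam case, $\phi$ makes sense for strings of any length. Inserting or deleting a letter preserves the relative order of the first occurrences of all other symbols. It therefore moves at most one symbol of $\phi(x)$, which costs at most two edits.

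(b) Fix the swap $\sigma$, so that $y_j=x_{\sigma(j)}$. A common subsequence of $x$ and $y$ of length $r$ is given by indices $i_1<\dots<i_r$ and $j_1<\dots<j_r$ satisfying the equations
$$x_{i_t}=x_{\sigma(j_t)}\qquad(t=1,\dots,r).$$
Call an equation *trivial* if $i_t=\sigma(j_t)$. The map $\sigma$ is increasing on the indices $j_t$ of the trivial equations, but it reverses each of the $n/2$ pairs $\{j,\sigma(j)\}$. So at most $n/2$ equations are trivial.

In the Ulam case, the letters of $x$ are distinct with probability at least $1-\binom n2/q\ge 1/2$. When they are, only trivial equations can hold, so $\mathrm{ed}(x,y)\ge n/2$. Moreover, $\phi$ then just appends the same suffix to $x$ and $y$. Hence $D(x,y)\ge n/2$.

In the binary case, $D(x,y)\le n/100$ requires a common subsequence of length $r=0.99n$. The number of choices of indices is
$$\binom{n}{n/100}^2\le(100e)^{n/50}<2^{0.17n}.$$
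Each choice has at least $0.49n$ nontrivial equations. As edges on the positions, they form a loopless multigraph of maximum degree at most two, so a spanning forest keeps at least half of them. The equations of a forest hold independently, each with probability $1/2$. Thus $\Pr[D(x,y)\le n/100]\le2^{0.17n-0.245n}<1/2$. ∎

It remains to concatenate $k$ instances, as in [AJP10].

**Theorem 4.2.** *For every sufficiently large $d$, there is a threshold $R>1$ such that, for all $1\le\alpha\le\log d$, distinguishing $\mathrm{ed}(x,y)\le R$ from $\mathrm{ed}(x,y)>\alpha R$ requires*
$$\Omega\Big(\frac{\log d}{\alpha\log\log d}\Big)$$
*bits of randomized communication. This holds both for permutations of $[d]$ and for strings in $\{0,1\}^d$, and the implied constant is absolute.*

*Proof.* Let $m$ be the largest even integer with $m^{2m+2}\le d$, so that $m=\Theta(\log d/\log\log d)$. Set
$$R=m^m,\qquad a=\lceil\alpha\rceil,\qquad n=200aR,\qquad k=\Big\lfloor\frac m{800a}\Big\rfloor .$$
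Consider a $c$-bit protocol. We show that $c=\Omega(m/\alpha)$. Since $\alpha R<d/2$, both answers occur, and so $c\ge1$. This suffices if $k=0$. Assume from now on that $k\ge1$, which implies $m\ge 800$.

On $\mathcal X=\mathbb Z_q^n$, call a pair close if $D\le4n/m$ and far if $D>n/100$. Map $\mathbf x\in\mathcal X^k$ to the string $\Phi(\mathbf x)$ obtained by padding $\phi(x_1)\cdots\phi(x_k)$ to length $d$. In the binary case, pad with zeros. In the Ulam case, write the $k$ factors over fixed disjoint subsets of $[d]$, and pad with the remaining symbols in increasing order. There is enough room, because $kn\le mR/4$ and hence $kn^2\le(mR)^2\le d$.

If all coordinates of $(\mathbf x,\mathbf y)$ are close, then $\mathrm{ed}(\Phi(\mathbf x),\Phi(\mathbf y))\le 4kn/m\le R$. Suppose instead that coordinate $i$ is far and the others are close. Let $\mathbf z$ be $\mathbf x$ with $x_i$ replaced by $y_i$. Then
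$$\mathrm{ed}(\Phi(\mathbf x),\Phi(\mathbf y))\ \ge\ \mathrm{ed}(\Phi(\mathbf x),\Phi(\mathbf z))-\mathrm{ed}(\Phi(\mathbf z),\Phi(\mathbf y))\ \ge\ D(x_i,y_i)-R\ >\ 2aR-R\ \ge\ \alpha R.$$
So the protocol, run on $\Phi(\mathbf x)$ and $\Phi(\mathbf y)$, detects a far coordinate.

By Claim 4.1(a), the mixture $\eta=\frac15\eta_{\rm rot}+\frac45\eta_{\rm noise}$ is supported on close pairs. Let $\psi$ be the map that Theorem 3.1 gives for $\eta$. Claim 4.1(b) and Theorem 4.1 yield
$$\frac12\cdot\frac23\ \le\ Q_\psi(\eta_{\rm swap})\ \le\ 5\,Q_\psi(\eta)\ \le\ \frac{40c}{k}.$$
Therefore $c\ge k/120=\Omega(m/\alpha)$. ∎
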